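\documentclass{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{More Data Speeds Up the Learning of 3-Term DNF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A 3-term DNF over $d$ variables can be learned from $O(d)$ examples in exponential time, and from $O(d^3)$ examples in polynomial time. This is the textbook illustration of data as a computational resource, but it has been open whether the extra examples are needed. We show that they are. Assuming that planted constraint satisfaction problems are hard, every polynomial-time learner, proper or improper, needs $d^{3/2-o(1)}$ examples, even on inputs of constant Hamming weight. For such inputs the exponent $3/2$ is exact. More generally, $\tilde O(d^{3/2}/\sqrt{\ell})$ examples suffice in time $d^{O(\ell)}$, and an unconditional statistical query bound matches this whole curve. For arbitrary inputs, we reduce the polynomial-time sample size from $O(d^3)$ to $\tilde O(d^{11/4})$.
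\end{abstract}

\section{Introduction}

A learner with more data than it needs for accuracy can try to spend the surplus on speed. The usual method is to search a larger hypothesis class in which optimization is easy, and to let the additional examples pay for the larger estimation error.

The best known example is the class of 3-term DNF formulas \cite{PV88,KV94}. It is learnable from $O(d/\epsilon)$ examples, but finding a consistent formula is NP-hard. Passing to 3-CNF formulas makes the search easy and raises the sample size to $O(d^3/\epsilon)$. Shalev-Shwartz, Shamir and Tromer \cite{SST} used this example to motivate the study of runtime as a function of sample size. They pointed out that it proves no tradeoff, because NP-hardness says nothing about improper learners. They left open whether $O(d/\epsilon)$ examples suffice in polynomial time, and what the curve looks like between its two known points. The doubt was justified: another of their candidates, the learning of preferences, turned out to be efficiently learnable from a nearly linear sample \cite{HKS12}.

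In this paper we show that the tradeoff for 3-term DNF is real, under an average-case hardness assumption, and that on sparse inputs its critical sample size is $d^{3/2}$. The main difficulty is the lower bound. The usual way to encode a hard constraint satisfaction problem (CSP) as a learning problem narrowly fails for three terms, because a quadratic inequality separates the positive examples from the negative ones. We evade this inequality by adding a small pairwise correlation, and we hide the correlation in a long parity.

\subsection{Related Work}

The first provable tradeoffs between time and sample size used specially constructed classes and cryptographic assumptions \cite{DGR,Ser00,SST}. Blanc, Koch, Strassle and Tan \cite{BKST} obtained such classes from NP-hardness. For natural problems, Berthet and Rigollet \cite{BR13} treated sparse PCA.

The closest work to ours is by Daniely, Linial and Shalev-Shwartz \cite{DLS13}. They placed the polynomial-time sample complexity of \emph{agnostically} learning halfspaces over 3-sparse vectors between $d^{3/2-o(1)}$ and $\tilde O(d^2)$, assuming hardness of random 3-SAT. Our problem is realizable, so label noise cannot be a source of hardness. The reductions of \cite{DS16,DV21} show that DNF formulas with $\omega(1)$ terms are hard to learn. They give superlinear sample bounds once the number of terms is a large enough constant, but not for three terms. The idea of turning constraints into examples comes from these papers.

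Our algorithm uses a hierarchy of convex relaxations, as suggested in \cite{CJ13}. The link between refuting XOR formulas and the Rademacher complexity of such relaxations is due to Barak and Moitra \cite{BM16}, who considered uniformly sampled tensor entries. For arbitrary distributions we adapt the semirandom refutation arguments of \cite{AGK21,GKM22,HKM23}, which extend \cite{RRS17} and use the Kikuchi matrices of \cite{WAM19}. Lemma~\ref{lem:rad} is a version of their results, and we prove it in the form we need.

\section{The Model}

Examples are pairs $(\x,f(\x))$, where $\x\in\{0,1\}^d$ is drawn from an unknown distribution and $f=T_1\lor T_2\lor T_3$ for unknown conjunctions of literals $T_j$. An algorithm \emph{learns to error $\epsilon$} if, for every distribution and every $f$, the expected error of its predictor is at most $\epsilon$. The predictor may have any form. As in \cite{SST}, the time bound applies to prediction as well as to training. We speak of \emph{$w$-sparse inputs} when the distribution is supported on vectors with at most $w$ ones. The terms themselves may be arbitrarily long.

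A \emph{statistical query} (SQ) algorithm \cite{Kea98} submits functions of $(\x,y)$ with values in $[-1,1]$, and receives their expectations up to an adversarial error $\tau$. Estimating $2^\ell$ given queries by empirical averages takes order $\ell/\tau^2$ examples in general. We use this quantity to compare SQ bounds with sample bounds.

\subsection{A Warm-up Tradeoff}

There is a simple way to join the two classical points. Split the variables into $\lceil d/\ell\rceil$ blocks of size at most $\ell$, and let $T_j^B$ be the part of $T_j$ in block $B$. By distributivity,
\[
f=\bigwedge_{B_1,B_2,B_3}\left(T_1^{B_1}\lor T_2^{B_2}\lor T_3^{B_3}\right).
\]
This is a conjunction of $\lceil d/\ell\rceil^3$ features, taken from a list of size $\lceil d/\ell\rceil^3 2^{O(\ell)}$. Winnow \cite{Lit88} therefore learns it from $\tilde O(d^3/(\ell^2\epsilon))$ examples in time $2^{O(\ell)}\poly(d/\epsilon)$. This is only an upper bound, and we will see that it can be improved.

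\section{Derivation of the gap}

A lower bound against all polynomial-time learners needs an assumption, since it implies $P\ne NP$. Ours concerns the following problem.

\begin{definition}
Let $G$ be a finite abelian group and $\nu$ a distribution on $G^B$. The \emph{planted CSP} for $\nu$ has independent uniform secrets $\zeta_{b,i}\in G$, for $b\in[B]$ and $i\in[N]$. A sample consists of uniform indices $i_1,\dots,i_B\in[N]$ and the shifts $(v_b-\zeta_{b,i_b})_{b\in[B]}$, where $v\sim\nu$. In a \emph{null} sample the shifts are uniform.

We call $\nu$ \emph{$t$-resistant} if every $t$ coordinates are jointly uniform, and the following holds. Whenever a function from $G^B$ to an abelian group is a sum of functions of at most $t$ coordinates and vanishes on the support of $\nu$, it vanishes everywhere.
\end{definition}

\begin{assumption}\label{as:csp}
For every fixed $t$-resistant $\nu$ with $t\ge2$ and every $\delta>0$, no randomized polynomial-time algorithm distinguishes $N^{(t+1)/2-\delta}$ planted samples from null samples with advantage $1/4$ for all large $N$.
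\end{assumption}

This is a form of the usual conjecture that planted CSPs are hard below the spectral threshold. The threshold $N^{(t+1)/2}$ is supported by lower bounds for statistical algorithms \cite{FPV15} and for the sum-of-squares hierarchy \cite{KMOW17}. The condition on the support excludes attacks by Gaussian elimination, in the spirit of \cite{AL16}. We use the assumption only for the distributions of Lemma~\ref{lem:res}.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1/2)$ there is a constant $w_\delta$ such that the class of 3-term DNF formulas has the following properties.
\begin{itemize}
\item Under Assumption~\ref{as:csp}, no polynomial-time algorithm learns it to error $1/4$ from $d^{3/2-\delta}$ examples, even on $w_\delta$-sparse inputs.
\item Unconditionally, for large $d$ and $1\le\ell\le d^{1-\delta}$, no SQ algorithm learns it to error $1/4$ on $w_\delta$-sparse inputs with $2^\ell$ queries of tolerance $\tau=(\ell/d^{1-\delta})^{3/4}$.
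\item For all $w,\epsilon$ and $1\le\ell\le d$, it is learnable to error $\epsilon$ on $w$-sparse inputs from $\poly(w/\epsilon)\cdot d^{3/2}\log(d)/\sqrt{\ell}$ examples, in time $d^{O(\ell)}\poly(w/\epsilon)$.
\end{itemize}
\end{theorem}

In the second item, $\ell/\tau^2=d^{3(1-\delta)/2}/\sqrt\ell$. The last two items thus describe the same curve, up to an arbitrarily small power of $d$. For $d\le m\le d^{3/2}$, the logarithm of the runtime with $m$ examples is about $d^3/m^2$.

We first explain the obstacle to a lower bound. Let $Y_j$ be the number of violated literals of $T_j$, and let
\[
Q=Y_1^2+Y_2^2+Y_3^2-2Y_1Y_2-2Y_1Y_3-2Y_2Y_3 .
\]
A direct encoding of a pairwise uniform CSP gives the $Y_j$, under both labels, roughly the first two moments of independent Poisson variables with some mean $\mu$. On negative examples every $Y_j\ge1$, which forces $\mu>1$. On positive examples some $Y_j=0$, so $Q$ is a square. Since $\E Q=3\mu(1-\mu)$, this forces $\mu\le1$. The two conditions only just conflict, so any constant amount of extra variance can reconcile them, provided that the learner cannot detect it.

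We now define the hard distributions. Fix $s\ge2$ with $\delta(2s+1)\ge3$, and let $G=\Z_q\times\Z_2^s$. A \emph{state} $\omega=(\omega^0;\omega^1,\dots,\omega^s)\in G$ is \emph{on} if $\omega^0=0$. It is \emph{active} if it is on and at least one of the bits $\omega^1,\dots,\omega^s$ is $1$. Let $\chi(\omega)=(-1)^{\omega^1+\dots+\omega^s}$ if $\omega$ is on, and $\chi(\omega)=0$ otherwise. We arrange $3r$ \emph{slots} in three rows of length $r$, and give each slot a state. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gadget}
For every $s\ge2$ there are $q>2s$, $r\ge6s$ and distributions $\nu_0,\nu_1$ on $G^{3r}$ such that:
\begin{enumerate}
\item[(a)] The support of $\nu_0$ is the set of all arrays with an active slot in every row.
\item[(b)] Under $\nu_1$ there is always a row with no active slot. Every array with at most two on slots has positive probability.
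\item[(c)] Under either distribution, the states of any two slots have density $1+\gamma'\chi(\omega)\chi(\omega')$ with respect to the uniform distribution on $G^2$. The constant $\gamma'$ may depend on the distribution and on the pair.
\end{enumerate}
\end{lemma}

Call a character of $G$ \emph{full} if it is nontrivial on each of the $s$ bits. For a character $\psi=(\psi_u)_u$ of $G^{3r}$, write $\hat\nu_y(\psi)=\E_{\nu_y}\psi$. The function $\chi$ is a combination of full characters, so (c) gives
\begin{equation}\label{eq:fourier}
\psi\ne1,\ \hat\nu_y(\psi)\ne0\quad\Longrightarrow\quad
\text{at least three $\psi_u$ are nontrivial, or two are full.}
\end{equation}

A \emph{key} $z$ consists of values $\alpha_{u,c}\in\Z_q$ and $\beta_{u,c,i,l}\in\Z_2$, for each slot $u$, each $c\in[N]^{2s}$, each $i\in[s]$ and each $l\in[N]$. An example from $\D_z$ is generated as follows. Draw a uniform label $y$ and states $(\omega_u)\sim\nu_y$. For each slot draw uniform \emph{names} $c_u\in[N]^{2s}$ and $l_{u,1},\dots,l_{u,s}\in[N]$, and put
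\[
z[u]=(\alpha_{u,c_u};\ \beta_{u,c_u,1,l_{u,1}},\dots,\beta_{u,c_u,s,l_{u,s}}),\qquad \sigma_u=\omega_u-z[u].
\]
The coordinates of $\x$ are indexed by tuples $(u,c,i,l,a,b)$ with $a\in\Z_q$ and $b\in\Z_2$. The ones of $\x$ are at $(u,c_u,i,l_{u,i},\sigma_u^0,\sigma_u^i)$, for all $u$ and $i$. Thus $\x$ is determined by the names and the shifts $\sigma_u$. It has $w_\delta=3rs$ ones and $6rqsN^{2s+1}$ coordinates. Given $d$, we take the largest $N$ that fits and pad with zeros, so $d=\Theta(N^{2s+1})$.

Let $T_j$ be the conjunction of the negations of all coordinates $(u,c,i,l,a,b)$ for which $u$ is in row $j$, $a+\alpha_{u,c}=0$ and $b+\beta_{u,c,i,l}=1$. Then $T_j(\x)$ is true exactly when row $j$ has no active slot. By (a) and (b), we have $y=T_1(\x)\lor T_2(\x)\lor T_3(\x)$ with probability one.

Finally, let $\D_{\mathrm{null}}$ be the distribution in which the names, the shifts and the label are independent and uniform.

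\subsubsection*{Polynomial-Time Learning with $d^{3/2-\delta}$ Examples is Hard}

Define a surjective homomorphism $\Lambda:G^{3s}\to G$ by
\[
\Lambda(g_1,\dots,g_{2s},h_1,\dots,h_s)=g_1+\dots+g_{2s}+(0;h_1^1,h_2^2,\dots,h_s^s).
\]
Let $\tilde\nu_y$ be obtained from $\nu_y$ by replacing each state with an independent uniform preimage under $\Lambda$. The next lemma is also proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:res}
The product distribution $\tilde\nu_0\otimes\tilde\nu_1$ is $(6s-1)$-resistant.
\end{lemma}

We convert a sample of the planted CSP for $\tilde\nu_0\otimes\tilde\nu_1$ into an example. Pick $y$ uniformly, and keep the half of the sample that belongs to $\tilde\nu_y$. We will feed the learner examples that share one key, so we must first reconcile the two halves, whose secrets are independent.

We do this by working with a mixture in place of the product. Let $\nu^\ast$ be the following distribution. Draw $6s$ uniform elements of $G$, let $y\in\Z_2$ be the sum of their first bits, and append a draw from $\tilde\nu_y$. A planted sample for $\nu^\ast$ hides $y$, so it cannot itself supply a label. Instead we use the labeled form of the problem: a labeled sample is a uniform $y$ together with a planted sample for $\tilde\nu_y$, with the same secrets $\zeta$ for both labels. The following lemma reduces the standard problem to this form.

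\begin{lemma}\label{lem:labeled}
Under Assumption~\ref{as:csp}, no polynomial-time algorithm distinguishes $N^{3s-1}$ labeled planted samples from labeled null samples with advantage $1/4$ for all large $N$.
\end{lemma}

Its proof is in Appendix~\ref{app}. Given a labeled sample, consider a slot $u$. Let $c_u$ be the tuple of the $2s$ indices attached to its $g$-coordinates, and let $l_{u,i}$ be the index attached to $h_i$. Let $\sigma_u$ be the image under $\Lambda$ of its $3s$ shifts. These data define $\x$.

In the null case the resulting example has distribution $\D_{\mathrm{null}}$. In the planted case, $\sigma_u$ equals $\omega_u$ minus the image under $\Lambda$ of the slot's secrets. The $\Z_q$-component of that image depends only on $(u,c_u)$, and its $i$th bit depends only on $(u,c_u,i,l_{u,i})$. So the examples are i.i.d.\ from $\D_z$, for a key $z$ determined by $\zeta$.

Suppose a polynomial-time learner uses $m=d^{3/2-\delta}$ examples. By the choice of $s$ we have $m=O(N^{3s-3/2})$. Train the learner on $m$ converted samples, halting it at its time bound, and accept if it predicts one further sample correctly. We accept with probability at least $3/4$ in the planted case, and at most $1/2$ in the null case. This contradicts Lemma~\ref{lem:labeled}.

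\subsubsection*{Statistical Query Learning Below the Curve is Hard}

We choose $z$ uniformly, and let queries see the names and shifts as well as $y$. Write $n=N^{2s}$, so that $n\ge d^{1-\delta/2}$ for large $d$. Constants below depend only on $\delta$.

Let $L_z$ be the density of $\D_z$ with respect to $\D_{\mathrm{null}}$. It is bounded by $|G|^{3r}$. Parseval's identity in the shifts gives
\[
\inner{L_z-1,L_{z'}-1}=\E_y\sum_{\psi\ne1}|\hat\nu_y(\psi)|^2\prod_u\rho_u(\psi_u),
\qquad \rho_u(\psi_u)=\E_{\text{names}}\,\psi_u(z[u]-z'[u]).
\]
Let $z,z'$ be independent and let $\psi_u$ be nontrivial. Then $\rho_u(\psi_u)$ is an average of $n$ independent centered variables of modulus at most one, one for each $c$. If $\psi_u$ is full, each variable has as factors $s$ independent averages of $N$ random signs, so its variance is $N^{-s}=n^{-1/2}$.

Put $k=2\ell+4\ln n$, which is $o(n)$. By the inequalities of Hoeffding and Bernstein, with probability $1-O(e^{-k})$ all nontrivial $\psi_u$ satisfy $|\rho_u|=O(\sqrt{k/n})$, and all full $\psi_u$ satisfy
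\[
|\rho_u|=O\big(\sqrt{k}\,n^{-3/4}+k/n\big)=O\big((k/n)^{3/4}\big).
\]
On this event, (\ref{eq:fourier}) shows that $|\inner{L_z-1,L_{z'}-1}|\le\tau_0^2/2$, where $\tau_0=C(k/n)^{3/4}$ for a constant $C\ge1$. Note that $\tau_0=o(\tau)$.

Fix a query $\varphi$. Let $A$ be the set of keys with $\inner{\varphi,L_z-1}>\tau_0$, and let $p$ be its probability. By Cauchy--Schwarz,
\[
p^2\tau_0^2\le\big\|\E_z\mathbf 1_A(z)(L_z-1)\big\|^2\le p^2\tau_0^2/2+O(e^{-k}).
\]
Hence $p=O(e^{-k/2}/\tau_0)=O(e^{-\ell}/n)$. The same holds for $-\varphi$.

Now answer every query with its expectation under $\D_{\mathrm{null}}$. The queries and the final predictor are then independent of $z$. Count the error of the predictor as one more query; its null expectation is $1/2$. By a union bound, with probability $1-o(1)$ all the answers are valid for $\D_z$ and the predictor has error at least $1/2-\tau_0$. So for some key the expected error is at least $1/2-o(1)$.

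\subsubsection*{Learning in Time $d^{O(\ell)}$ is Possible with $\tilde O(d^{3/2}/\sqrt\ell)$ Examples}

Consider variables $a,b,c\in\{\pm1\}^n$, where $n$ is now a free parameter. A \emph{pseudo-expectation} of level $\ell$ is a linear functional $\pE$ on polynomials of degree at most $4\ell$ on this cube, such that $\pE1=1$ and $\pE p^2\ge0$ whenever $\deg p\le2\ell$. Let $\K_\ell$ be the set of tensors $W_{ijk}=\pE[a_ib_jc_k]$. It contains every tensor product of three vectors in $[-1,1]^n$, and its entries lie in $[-1,1]$. With independent uniform signs $\xi_t$, define
\[
\mathcal R_m=\max_{e_1,\dots,e_m\in[n]^3}\ \frac1m\,\E_\xi\sup_{W\in\K_\ell}\sum_{t=1}^m\xi_tW_{e_t}.
\]
The following bound is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:rad}
There is an absolute constant $C$ such that if $0<\eta<1$, $1\le\ell\le\eta^4n/16$ and $m\ge C\eta^{-5}n^{3/2}\ln(n)/\sqrt\ell$, then $\mathcal R_m\le C\eta$.
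\end{lemma}

Suppose each instance is mapped to a tensor $\phi(\x)$ that is a sum of at most $R$ standard basis tensors. Suppose also that some $W^\star\in\K_\ell$ has $\inner{W^\star,\phi(\x)}=0$ on positive examples and $\inner{W^\star,\phi(\x)}\ge1$ on negative ones. The learner works as follows:
\begin{itemize}
\item Find $W\in\K_\ell$ with $\inner{W,\phi(\x)}\le1/4$ on the positive training examples and $\inner{W,\phi(\x)}\ge3/4$ on the negative ones.
\item Predict $1$ if and only if $\inner{W,\phi(\x)}<1/2$.
\end{itemize}
The first step is a semidefinite program with matrices of order $n^{O(\ell)}$. Mix the pseudo-expectation for $W^\star$ with the uniform distribution, giving the latter weight $1/8$. The result is feasible, together with a ball of radius $n^{-O(\ell)}/R$ around it. So the ellipsoid method finds a solution in time $n^{O(\ell)}\poly(m,R)$.

The 0-1 loss is bounded by a $4$-Lipschitz function of $\inner{W,\phi(\x)}$ that vanishes on the training set. Apply symmetrization and contraction \cite[Lemmas 26.2 and 26.9]{SB14}, and split the supremum over the $R$ summands of $\phi$. Missing summands can only lower a Rademacher sum. We obtain
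\begin{equation}\label{eq:gen}
\text{expected error}\ \le\ 8R\,\mathcal R_m .
\end{equation}

For $w$-sparse inputs, take $n=d+1$, $\bar\x=(w,x_1,\dots,x_d)$ and $\phi(\x)=\bar\x^{\otimes3}$, so that $R=8w^3$. A term that some $w$-sparse input satisfies has at most $w$ positive literals. Its number of violated literals is therefore $\inner{\theta_j,\bar\x}$ for some $\theta_j\in[-1,1]^n$. For any other term take $\theta_j=(1/w,0,\dots,0)$. Then $W^\star=\theta_1\otimes\theta_2\otimes\theta_3$ is as required.

It remains to apply Lemma~\ref{lem:rad} with $\eta=\epsilon/(8CR)$. If $\ell>\eta^4n/16\ge1$, use level $\lfloor\eta^4n/16\rfloor$, which costs a further factor $O(\eta^{-2})$ in the sample size. If $\eta^4n<16$, then $d\le\poly(w/\epsilon)$ and the 3-CNF algorithm suffices. This completes the proof of Theorem~\ref{thm:main}.

\section{The gap for arbitrary inputs}

The lower bounds above apply in particular to learners for arbitrary distributions. The upper bound uses sparsity. However, a large sample makes any distribution sparse in a weaker sense, and this is enough to improve on the classical algorithm.

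\begin{theorem}\label{thm:dense}
Under arbitrary distributions, 3-term DNF is learnable to error $\epsilon$ in time $\poly(d/\epsilon)$ from $\tilde O(d^{11/4}/\epsilon^4)$ examples.
\end{theorem}

\begin{proof}
Let $n=2d$. We may assume $n>16$. Say that a triple of literals \emph{occurs} in $\x$ if $\x$ falsifies all three. An instance is negative exactly when a \emph{witness}, meaning a triple in $T_1\times T_2\times T_3$, occurs in it. Put
\[
\lambda=\ln(n/\epsilon),\qquad K=\lceil\lambda/\epsilon^2\rceil,\qquad M=\lceil n^{11/4}\lambda^2/\epsilon^4\rceil .
\]
Given $2M-1$ examples and a test point, keep the labels of the first $M$ examples. We predict the labels of the other $M$ instances, including the test point, treating them symmetrically.

While some triple occurs in no labeled positive example and in at least $K$ remaining instances, declare those instances negative and remove them. This uses at most $2M/K$ triples. Afterwards, call a triple \emph{rare} if it occurs in fewer than $K$ remaining instances. Every witness is rare.

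Let $\phi(\x)$ be the indicator tensor of the rare triples that occur in $\x$. Over the remaining instances these tensors have at most $Kn^3$ ones in total. So all but $\epsilon M$ of those instances have at most $R=Kn^3/(\epsilon M)=O(\epsilon n^{1/4})$ ones. Call them \emph{light}, and declare the others negative.

The indicator tensor of the witnesses can serve as $W^\star$. Draw $m'=\Theta(n^{11/4}\ln n)$ examples uniformly from the labeled light ones, run the semidefinite learner with $\ell=1$, and apply its predictor to all light instances. If no labeled example is light, declare all light instances negative. By (\ref{eq:gen}) and Lemma~\ref{lem:rad} with $\eta=2n^{-1/4}$, the expected error on the labeled half is $O(\epsilon)$.

Given the $2M$ instances, our labeling is determined by the list of removed triples and by the $m'$ chosen indices with their labels. These take $O((M/K+m')\lambda)=O(\epsilon^2M)$ bits. Conditioned on the $2M$ examples, the split into halves is uniform. Hoeffding's inequality for sampling without replacement and a union bound show that the expected difference between the errors on the two halves is $O(\epsilon)$. By symmetry, the expected error on the test point is $O(\epsilon)$. Rescaling $\epsilon$ finishes the proof.
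\end{proof}

For constant accuracy, and ignoring logarithmic factors, the sample size of polynomial-time learning is as follows.
\begin{center}
\begin{tabular}{l|c|c}
& Necessary (Assumption~\ref{as:csp}) & Sufficient\\\hline
Sparse inputs & $d^{3/2-\delta}$ & $d^{3/2}$\\
Arbitrary inputs & $d^{3/2-\delta}$ & $d^{11/4}$
\end{tabular}
\end{center}

\section{Discussion}

We have shown that the standard example of trading data for time exhibits a true tradeoff, in the realizable setting and against improper learners, provided that planted CSPs are hard. On sparse inputs the upper and lower bounds meet at $d^{3/2}$.

Two gaps remain. For arbitrary inputs we only locate the exponent in the interval $[3/2,11/4]$. Also, the part of the curve between $d$ and $d^{3/2}$ examples is matched only for statistical query algorithms. Our reduction uses keys with a short description, so it cannot give running times close to $2^d$. It would be interesting to obtain the whole curve by reduction, or to replace Assumption~\ref{as:csp} with a worst-case assumption.

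\appendix
\section{Proofs of the Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:gadget}}

Divide the on states into three classes according to their $s$ bits: class $0$ (all zero), class $E$ (nonzero, of even weight) and class $O$ (of odd weight). The function $\chi$ has a constant value $\chi_a$ on class $a$. Let $\lambda_a$ be the size of class $a$ divided by $2^s-1$. Then $\lambda_E+\lambda_O=1$ and $\lambda_O-\lambda_E=\lambda_0>0$. Put $\mu=r(1-2^{-s})/q$. A uniform state lies in class $a$ with probability $\mu\lambda_a/r$.

\paragraph{The moments required of $\nu_1$.} Let $X_{j,a}$ count the slots of class $a$ in row $j$, and let $Y_j=X_{j,E}+X_{j,O}$. Let $Z$ be the set of nonnegative integer vectors $X$ for which some $Y_j=0$. We seek a distribution on $Z$ with
\begin{align*}
&\E X_{j,a}=\mu\lambda_a,\qquad \E X_{j,a}X_{j',b}=\mu^2\lambda_a\lambda_b\quad(j\ne j'),\\
&\E\big[X_{j,a}(X_{j,b}-\mathbf 1_{a=b})\big]=(1-1/r)\mu^2\lambda_a\lambda_b(1+\gamma\chi_a\chi_b).
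\end{align*}
Given such counts, assign the classes to uniformly random positions in each row, and leave the other slots off. Then choose each state uniformly within its class, or among the off states. Two on states have density $1+\gamma\chi\chi$ if they share a row, and density $1$ otherwise. Each slot is uniform and $\chi$ has mean zero, so the same formulas hold when a state is off. This gives (c).

Let $\Phi(X)$ list the monomials of degree at most two, including $1$, and let $\mathcal C$ be the convex cone generated by $\Phi(Z)$. Write $\mathbf m(\mu,r,\gamma)$ for the required value of $\E\Phi$. In the limit, $\mathbf m(1,\infty,\gamma)=\mathbf m_0+\gamma\mathbf v$ for fixed vectors $\mathbf m_0$ and $\mathbf v$. We show that this point is interior to $\mathcal C$ for some $\gamma>0$.

\paragraph{A boundary solution.} Choose a uniformly random row to have no active slot. Draw $Y\sim\mathrm{Bin}(3,1/2)$ and give each of the other two rows $Y$ active slots. Give these slots independent classes with probabilities $\lambda_E,\lambda_O$. Let the $X_{j,0}$ be independent Poisson variables of mean $\lambda_0$. Since
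\[
\tfrac23\E Y=\tfrac23\E Y(Y-1)=\tfrac13\E Y^2=1,
\]
this distribution has moments $\mathbf m_0$. Let $Z_0$ be its support, $\mathcal C_0$ the cone generated by $\Phi(Z_0)$, and $V$ the span of $\mathcal C_0$. As a mean with full support, $\mathbf m_0$ lies in the relative interior of $\mathcal C_0$.

\paragraph{The only obstruction is $Q$.} We claim that a polynomial $P$ of degree at most two that is nonnegative on $Z$ and zero on $Z_0$ is a nonnegative multiple of $Q$.

Let $\{e,i,j\}=\{1,2,3\}$, and restrict $P$ to the face $X_{e,E}=X_{e,O}=0$. Fix nonnegative integer class-$0$ counts, and parametrize the hyperplane $Y_i=Y_j$ by $(Y_i,X_{i,E},X_{j,E})$. In each of the planes $Y_i=2$ and $Y_i=3$, the set $Z_0$ contains a $3\times3$ grid, so $P$ vanishes on both planes. It also vanishes at a point with $Y_i=0$. Hence $P$ vanishes on the hyperplane for all such class-$0$ counts, and therefore identically in them. So on the face, $P=(Y_i-Y_j)A$ with $A$ affine.

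Take any nonnegative integer point $X$ of the hyperplane and any integer $k\ge0$. Adding an active slot in row $i$ to $kX$ gives $A\ge0$, and adding one in row $j$ gives $A\le0$. Letting $k$ grow shows that the linear part of $A$ vanishes at $X$. These points span the hyperplane, so on the face
\[
P=c_e(Y_i-Y_j)^2+c'_e(Y_i-Y_j).
\]
Comparing the coefficients of $X_{i,O}^2$ across faces shows that the $c_e$ have a common value $c$. The coefficients of $X_{1,O},X_{2,O},X_{3,O}$ are pairwise opposite, so they are zero. Every monomial of degree at most two survives on some face. Thus $P=cQ$, and $c\ge0$.

\paragraph{Moving into the interior.} By the claim, no nonzero quadratic vanishes on $Z$, so $\mathcal C$ has nonempty interior. The claim also says that the dual cone of $\mathcal C+V$ is generated by $Q$. Hence $\mathrm{int}(\mathcal C)+V=\mathrm{int}(\mathcal C+V)$ is the open halfspace on which $Q$, viewed as a linear functional of the moments, is positive. Its value at $\mathbf v$ is $3(\lambda_E-\lambda_O)^2>0$. So $\mathbf v=\mathbf v_1+\mathbf v_2$ with $\mathbf v_1\in\mathrm{int}(\mathcal C)$ and $\mathbf v_2\in V$. For small $\gamma>0$,
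\[
\mathbf m_0+\gamma\mathbf v=(\mathbf m_0+\gamma\mathbf v_2)+\gamma\mathbf v_1\in\mathcal C_0+\mathrm{int}(\mathcal C)\subseteq\mathrm{int}(\mathcal C).
\]
This point is then interior to the cone generated by $\Phi(Z_1)$ for some finite $Z_1\subset Z$. We may include in $Z_1$ all vectors with total count at most two. The point $\mathbf m(\mu_0,\infty,\gamma)$ is also interior to this cone for some $\mu_0>1$.

Take $r=\lceil\mu_0q/(1-2^{-s})\rceil$, so that $\mu\to\mu_0$ as $q\to\infty$. For large $q$, the vector $\mathbf m(\mu,r,\gamma)$ is a combination of $\Phi(Z_1)$ with strictly positive weights, and $r$ exceeds every total count in $Z_1$. The weights sum to one because $\Phi$ contains the monomial $1$. They define $\nu_1$, and (b) holds.

\paragraph{The distribution $\nu_0$.} We need a distribution with full support on $\{1,\dots,r\}$, with mean $\mu$ and variance $v=\mu(1-\mu/r)$. The convex hull of the points $(Y,Y^2)$, for $Y=1,\dots,r$, is cut out by the inequalities $(Y-k)(Y-k-1)\ge0$ for $1\le k<r$ and $(Y-1)(r-Y)\ge0$. At the required moments their left sides have values
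\[
v+(\mu-k-\tfrac12)^2-\tfrac14\qquad\text{and}\qquad(\mu-1)(r-\mu)-v .
\]
Both are positive for large $q$, so the distribution exists.

Independently in each row, draw the number of active slots from this distribution and place them uniformly. Choose each state uniformly among the active or the inactive states, as appropriate. The slots are then pairwise independent and uniform, which gives (a) and (c). \qed

\subsection{Proof of Lemma~\ref{lem:res}}

Let $t=6s-1$. We first show that each $\tilde\nu_y$ is $t$-resistant.

A character has nonzero mean under $\tilde\nu_y$ only if it has the form $(\psi_u\circ\Lambda)_u$ with $\hat\nu_y(\psi)\ne0$. If $\psi_u$ is nontrivial, then $\psi_u\circ\Lambda$ involves all $2s$ of the $g$-coordinates. If $\psi_u$ is full, it involves all $3s$ coordinates. By (\ref{eq:fourier}), a nontrivial character with nonzero mean involves at least $6s$ coordinates. So any $t$ coordinates are uniform.

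Let $F$ be a sum of functions of at most $t$ coordinates. Fix a point and a modification of each of $6s$ distinct coordinates. The alternating sum of $F$ over all subsets of these modifications is zero. So $F$ vanishes at the point if it vanishes after every nonempty set of modifications.

Suppose $F$ vanishes on the support of $\tilde\nu_1$. We induct on the number of on slots. If there are at most two, then $F=0$ by (b). Otherwise choose three on slots, and modify each of their $6s$ $g$-coordinates by adding $1$ to its $\Z_q$-component. Since $q>2s$, every nonempty set of modifications turns some slot off, and none turns a slot on.

Suppose $F$ vanishes on the support of $\tilde\nu_0$. We induct on the number of rows with no active slot. If there are none, then $F=0$ by (a). Otherwise choose $6s$ slots in such a row, and in each one modify $g_1$ so that the slot becomes active.

Finally, any $t$ coordinates of the product are uniform. If $F$ vanishes on the support of the product, apply the two arguments to the two halves in turn. \qed

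\subsection{Proof of Lemma~\ref{lem:labeled}}

Let $t=6s-1$ and $B=9rs$. We construct a $t$-resistant distribution from which labeled samples with a common secret can be extracted. The label will be carried by the order of the coordinates.

Let $\nu$ be the distribution $\tilde\nu_0\otimes\tilde\nu_1$ of Lemma~\ref{lem:res}, on $2B$ coordinates. Its planted CSP has secrets $\zeta^{(0)},\zeta^{(1)}\in G^{[B]\times[N]}$ for the two halves. Dropping one half of each sample shows that each $\tilde\nu_y$ has a hard planted CSP. What we need is hardness when $\zeta^{(0)}=\zeta^{(1)}$.

This is the planted CSP for $\nu$ in which coordinates $b$ and $B+b$ draw their indices from the same pool of $N$ variables. The models of \cite{FPV15,KMOW17} use a single pool for all coordinates, and the threshold $N^{(t+1)/2}$ is the same there. We take Assumption~\ref{as:csp} to cover every fixed assignment of coordinates to pools, that is, to allow $\zeta_{b,\cdot}=\zeta_{b',\cdot}$ for prescribed pairs $b,b'$. This sharing of pools is part of the assumption; we do not derive it from the case of separate pools.

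With the pools shared in this way, choose $y$ uniformly for each sample and keep the half that belongs to $\tilde\nu_y$. Planted samples become labeled planted samples with a common secret, and null samples become labeled null samples. Since $\nu$ is $t$-resistant and $3s-1<(t+1)/2$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:rad}}

Write $e_t=(i_t,j_t,k_t)$, and put $h=\lceil\eta^{-2}\rceil$ and $g=\lceil\eta^{-2}\sqrt{n/\ell}\,\rceil$. The bound on $\ell$ gives $g\ell\le n/2$. We partition the indices $t$ without looking at the signs, and show that each part contributes $O(\eta m)$ to the expected supremum.

\paragraph{Repeated pairs.} Remove groups of $h$ indices that share $(i_t,j_t)$, for as long as possible. The quantity $\pE[(a_ib_j)c_k]$ is an inner product of unit vectors, one depending on the group and one on $k$. By Grothendieck's inequality, replacing these vectors by signs loses only a constant factor. There are at most $2^{m/h+n}$ choices of signs, so the expected maximum is $O(\sqrt{m(m/h+n)})=O(\eta m)$. Treat the pairs $(i_t,k_t)$ in the same way.

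\paragraph{Matchings.} Each such pair now occurs fewer than $h$ times. While $2hg$ indices share a value of $i_t$, we can greedily remove $g$ of them with distinct $j_t$ and distinct $k_t$. Call these sets $M_u$; there are at most $m/g$ of them. At most $2hgn=O(\eta m)$ indices are left over, and each contributes at most $1$. By Cauchy--Schwarz for $\pE$,
\begin{equation}\label{eq:cs}
\sum_u\sum_{t\in M_u}\xi_tW_{e_t}\le\sqrt{\frac mg\,\big(m+\pE H\big)},
\qquad H=\sum_u\ \sum_{t\ne t'\in M_u}\xi_t\xi_{t'}b_{j_t}b_{j_{t'}}c_{k_t}c_{k_{t'}},
\end{equation}
where the last sum is over ordered pairs.

\paragraph{The Kikuchi matrix.} Index rows and columns by the $D=\binom n\ell^2$ pairs $(S,T)$ of $\ell$-subsets of $[n]$. For each $u$ we define a matrix $A_u$. Suppose $S$ meets $\{j_t:t\in M_u\}$ in exactly one element $j_t$, and $T$ meets $\{k_t:t\in M_u\}$ in exactly one element $k_{t'}$, with $t\ne t'$. Then row $(S,T)$ has the entry $\xi_t\xi_{t'}$ in column $(S-j_t+j_{t'},\,T-k_{t'}+k_t)$. All other entries are zero. The matrices $A_u$ are symmetric, independent and centered, and have at most one nonzero entry per row.

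Each ordered pair $(t,t')$ accounts for $J=\binom{n-g}{\ell-1}^2$ rows. Since $g\ell\le n/2$, we have $J/D\ge\ell^2/(4n^2)$. Let $p$ be the vector of monomials $p_{S,T}=\prod_{j\in S}b_j\prod_{k\in T}c_k$. Then $p^\top(\sum_uA_u)p=JH$.

Following \cite{HKM23}, we reweight by degrees. Put $\Delta=Jmg/D$. Let $\Gamma$ be the diagonal matrix whose entry in a row is $\Delta$ plus the number of $A_u$ that are nonzero in that row. Then $\mathrm{tr}\,\Gamma\le2Jmg$. Let $U_u=\Gamma^{-1/2}A_u\Gamma^{-1/2}$ and $U=\sum_uU_u$. The matrix $\|U\|\Gamma-\sum_uA_u$ is positive semidefinite, so
\[
\pE H\le\|U\|\,\mathrm{tr}(\Gamma)/J\le2mg\|U\|.
\]

Each $U_u$ has norm at most $1/\Delta$. The matrix $\sum_uU_u^2$ is diagonal, with entries at most $1/\Delta$. The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro15} therefore gives $\E\|U\|\le\sqrt{2\kappa}+\kappa/3$, where
\[
\kappa=\frac{\ln(2D)}{\Delta}\le\frac{12n^2\ln n}{mg\ell}\le\eta^4 .
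\]
By (\ref{eq:cs}) and Jensen's inequality, the matchings contribute at most $m\sqrt{1/g+2\E\|U\|}=O(\eta m)$. \qed

\end{document}
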